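\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Submodular Observation Selection for Quadratic Models\\ from a Single Formula for Marginal Gains}
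\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the choice of a few informative observations from a pool of noisy quadratic measurements. Hashemi, Ghasemi, Vikalo and Topcu computed the Van Trees bound for this model in closed form and showed that its T-, D-, E- and A-optimality criteria are monotone and (weakly) submodular. We give short proofs of these results. The closed form is read off from an orthogonal expansion of the score. The marginal gains of the T-, D- and A-criteria are averages of the zeroth, first and second powers of one matrix, and the three theorems follow by inspection. No inversion lemma, determinant identity or rank assumption is needed, so the multiplicative A-optimality bound extends from rank-one measurements to all quadratic models. The published additive A-optimality bound is false as stated. We give a counterexample, prove the bound after a normalization of units, and supply a replacement that holds in general.
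\end{abstract}

\section{Introduction}

A radar network or a phase retrieval system can often take many more measurements than it can transmit or process. Deciding which ones to keep is a problem of Bayesian experimental design \citep{cv}. A subset is scored by a scalar function of an error matrix, and is usually built greedily. The greedy choice is provably good when the score has diminishing returns, exactly \citep{nwf} or approximately \citep{dk}.

Squared ranges and intensities are quadratic in the unknown parameter, and the optimal error matrix then has no usable formula. \citet{hgvt} proposed scoring the Van Trees lower bound on that matrix instead. Their central result is a closed form for the bound (their Theorem 2), together with the submodularity properties of four criteria built on it (their Theorems 3--6). They treat each criterion separately. D-optimality uses Sylvester's determinant identity. A-optimality, the hardest case, uses the matrix inversion lemma, a restriction to rank one, and the Courant--Fischer and Weyl inequalities.

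The same criteria have been studied for linear models. \citet{bian} and \citet{sk} control A-optimality through eigenvalue estimates, and \citet{harshaw} treat rank-one updates by the inversion lemma. The closest result for updates of any rank is that of \citet{cr} and \citet[Theorem 3]{cpr}. They first prove a lemma that traps the marginal gain between two multiples of an auxiliary trace, and then compare that trace across nested sets. In a different line of work, \citet{scl} differentiate along a segment of matrices to prove that the log-determinant is submodular. Their parallel claim for the trace of the inverse was refuted by \citet{ols}. The derivative of that trace is used by \citet{guo} to prove monotonicity.

In this paper, we observe that this derivative already contains the weak-submodularity bound. It is linear in the square of an inverse information matrix, and the spectrum of that square lies in an interval independent of the selected set. The A-optimality bound therefore needs neither an auxiliary set function nor an ordering between the matrices of nested sets. The same formula also settles the T- and D-criteria. The device of differentiating along a segment is borrowed from the works just cited; the simplification lies in letting it carry all three proofs. For the closed form, we replace the matrix computation of \citet{hgvt} by a two-step expansion. It rests on the classical orthogonality of the prior and likelihood scores \citep{vt,gl,gs}.

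We recover every assertion of Theorems 2--6 of \citet{hgvt} except the additive constant in their Theorem 6. Section~\ref{sec:pr} shows that this assertion fails as printed, and repairs it. Complete proofs are in the supplementary material.

\section{Weak Submodularity and Greedy Selection}

Let $[n]$ index the observations. For $f:2^{[n]}\to\mathbb{R}$ and $j\notin\cS$, the marginal gain is $f_j(\cS)=f(\cS\cup\{j\})-f(\cS)$. Throughout, $(\cS,\cT,j)$ ranges over triples with $\cS\subseteq\cT\subset[n]$ and $j\notin\cT$.

\begin{definition}
The function $f$ is monotone if all its marginal gains are nonnegative. It is submodular if $f_j(\cT)\le f_j(\cS)$ for all triples, and modular if equality always holds.
\end{definition}

\begin{definition}
For monotone $f$, the multiplicative and additive weak-submodularity constants $c_f$ and $\epsilon_f$ are the least nonnegative numbers such that, for all triples,
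\[
f_j(\cT)\le c_f\,f_j(\cS),\qquad f_j(\cT)\le f_j(\cS)+\epsilon_f .
\]
We put $c_f=\infty$ if no finite number works.
\end{definition}

Given a budget $1\le k\le n$, the greedy algorithm starts from $\emptyset$ and adds an element of largest marginal gain $k$ times. The constants matter because of the following standard guarantee \citep{nwf,dk,cr,hgvt}.

\begin{proposition}\label{prop:greedy}
Let $f$ be monotone with $f(\emptyset)=0$, let $\cS_g$ be the greedy set, and let $|\cS^\star|\le k$. With $c=\max\{c_f,1\}$,
\[
f(\cS_g)\ge(1-e^{-1/c})f(\cS^\star),\qquad
f(\cS_g)\ge(1-e^{-1})\big(f(\cS^\star)-(k-1)\epsilon_f\big).
\]
\end{proposition}

\section{The Van Trees Bound for Quadratic Models}

The unknown $\bt\in\mathbb{R}^m$ is observed through
\begin{equation}\label{eq:model}
y_i=\tfrac12\bt^\top\X_i\bt+\z_i^\top\bt+\sigma_iw_i,\qquad i\in[n].
\end{equation}
Here $\sigma_i>0$, and the $w_i$ are standard normal variables, independent of each other and of $\bt$. Only the symmetric part of $\X_i$ affects \eqref{eq:model}, so we take $\X_i$ symmetric, as \citet{hgvt} do implicitly.

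The prior density $p$ has mean $\mathbf{0}$ and covariance $\bP$. We ask only that its Fisher information
\[
\I_x=\E\big[\nabla\log p(\bt)\,\nabla\log p(\bt)^\top\big]
\]
be defined and finite. Let $q_\cS$ be the joint density of $\bt$ and $\y_\cS=(y_i)_{i\in\cS}$, and set
\[
\F_\cS=\E\big[\nabla_{\bt}\log q_\cS\,(\nabla_{\bt}\log q_\cS)^\top\big],\qquad \B_\cS=\F_\cS^{-1}.
\]
The posterior density gives the same matrices, since it differs from $q_\cS$ by a factor free of $\bt$. The matrix $\B_\cS$ is the Van Trees bound. Under regularity conditions it is a lower bound on the error matrix of every estimator based on $\y_\cS$ \citep{vt,gs}. This fact motivates the criteria below, but none of our proofs uses it.

\begin{theorem}[Theorem 2 of \citealp{hgvt}]\label{thm:main}
In the model \eqref{eq:model}, for every $\cS\subseteq[n]$,
\begin{equation}\label{eq:closed}
\F_\cS=\I_x+\sum_{i\in\cS}\I_i,\qquad
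\I_i=\frac{1}{\sigma_i^2}\big(\X_i\bP\X_i^\top+\z_i\z_i^\top\big)\succeq0 .
\end{equation}
Thus $\B_\cS=(\I_x+\sum_{i\in\cS}\I_i)^{-1}$ whenever either side is defined.
\end{theorem}

Each observation therefore adds a fixed positive semidefinite matrix to the information. This is the only feature of the model used in the next section.

\section{Guarantees for Greedy Observation Selection}

From now on $\I_x\succ0$, as is needed for $\B_\emptyset$ to exist. The four criteria are $f(\cS)=\phi(\F_\cS)-\phi(\I_x)$, with
\[
\phi^T(\F)=\Tr\F,\quad \phi^D(\F)=\log\det\F,\quad
\phi^E(\F)=\lmin(\F),\quad \phi^A(\F)=-\Tr\F^{-1}.
\]
Three of them share one formula.

\begin{lemma}\label{lem:gain}
Fix $j\notin\cS$ and let $\G_\cS(t)=(\F_\cS+t\I_j)^{-1}$. Then
\begin{equation}\label{eq:gain}
f_j(\cS)=\int_0^1\Tr\big(\I_j\,\G_\cS(t)^r\big)\,dt,
\end{equation}
where $r=0$ for $f^T$, $r=1$ for $f^D$, and $r=2$ for $f^A$.
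\end{lemma}

\begin{theorem}[Theorems 3 and 4 of \citealp{hgvt}]\label{thm:TD}
The criterion $f^T$ is monotone and modular. The criterion $f^D$ is monotone and submodular.
\end{theorem}

\begin{theorem}[Theorem 5 of \citealp{hgvt}]\label{thm:E}
The criterion $f^E$ is monotone, with
\[
c_{f^E}\le\max_j\frac{\lmax(\I_j)}{\lmin(\I_j)},\qquad
\epsilon_{f^E}\le\max_j\big(\lmax(\I_j)-\lmin(\I_j)\big).
\]
\end{theorem}

A ratio with zero denominator is read as $\infty$, so only the additive bound is informative when some $\I_j$ is singular.

To state the result for A-optimality, write
\[
\alpha=\lmin(\B_{[n]}),\quad \beta=\lmax(\I_x^{-1}),\quad \kappa=\frac{\beta}{\alpha},\quad
\gamma_j=\kappa^2\,\frac{\lmax(\sigma_j^2\bP)+1}{\lmin(\sigma_j^2\bP)+1}.
\]
Theorem 6 of \citet{hgvt} asserts that $f^A$ is monotone and weakly submodular, and that $c_{f^A}\le\max_j\gamma_j$ when $\z_i=\mathbf{0}$ and $\X_i=\x_i\x_i^\top$. The next theorem contains these assertions.

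\begin{theorem}\label{thm:A}
For every model \eqref{eq:model} and every $j\notin\cS$,
\begin{equation}\label{eq:sandwich}
\alpha^2\Tr\I_j\le f^A_j(\cS)\le\beta^2\Tr\I_j .
\end{equation}
Hence $f^A$ is monotone, and
\[
c_{f^A}\le\kappa^2\le\min_j\gamma_j,\qquad
\epsilon_{f^A}\le\alpha^2(\kappa^2-1)\max_j\Tr\I_j .
\]
\end{theorem}

Formula \eqref{eq:gain} explains why the criteria behave differently. As $\cS$ grows, $\G_\cS(t)$ decreases in the semidefinite order. Its zeroth power is constant, which gives modularity, and its first power decreases, which gives submodularity. Its square need not decrease, but the eigenvalues of the square stay in $[\alpha^2,\beta^2]$, which gives \eqref{eq:sandwich}.

The short route also yields better constants. \citet{cpr} obtain $c_{f^A}\le\kappa$. Inserting into \eqref{eq:gain} the Kantorovich-type inequality for squares of \citet{fins}, whose proof we include, improves this whenever $\kappa>1$. The refinement is not needed for the theorems above.

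\begin{proposition}\label{prop:K}
For every model \eqref{eq:model},
\[
c_{f^A}\le\frac{(\kappa+1)^2}{4\kappa}\le\kappa,\qquad
\epsilon_{f^A}\le\frac{(\beta-\alpha)^2}{4}\max_j\Tr\I_j .
\]
\end{proposition}

\section{Application to Phase Retrieval}\label{sec:pr}

Let $\z_i=\mathbf{0}$ and $\X_i=\x_i\x_i^\top$, so that $\I_i=\sigma_i^{-2}(\x_i^\top\bP\x_i)\,\x_i\x_i^\top$. The remaining assertion of Theorem 6 of \citet{hgvt} is that, in this case,
\begin{equation}\label{eq:printed}
\epsilon_{f^A}\le\max_j\frac{\alpha^2(\gamma_j-1)}{\lmax(\sigma_j^2\bP+\I_x^{-1})}.
\end{equation}
This bound depends on the units of measurement. Multiplying each $y_j$ by $s^2$ replaces $(\x_j,\sigma_j)$ by $(s\x_j,s^2\sigma_j)$ and leaves $f^A$ unchanged. Yet the right side of \eqref{eq:printed} tends to zero as $s\to\infty$.

\subsection{A numerical counterexample}

Take $m=n=2$ and a Gaussian prior with $\bP=\diag(1,\tfrac14)$, so that $\I_x=\diag(1,4)$ and $\beta=1$. Let
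\[
\x_1=(5,10)^\top,\quad\sigma_1^2=1250,\qquad \x_2=(0,10)^\top,\quad\sigma_2^2=625 .
\]
Then $\I_1=\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$ and $\I_2=\diag(0,4)$. For $\cS=\emptyset,\{1\},\{2\},\{1,2\}$, the values of $\Tr\B_\cS$ are $\frac54,\frac56,\frac98,\frac7{10}$. Therefore
\[
\epsilon_{f^A}\ge f^A_2(\{1\})-f^A_2(\emptyset)=\frac2{15}-\frac18=\frac1{120}.
\]
However, the $j$th term on the right of \eqref{eq:printed} is less than
\[
\frac{\alpha^2\gamma_j}{\sigma_j^2+1}=\frac{4}{\sigma_j^2+4}\le\frac4{629}<\frac1{120}.
\]

\subsection{Normalized measurements}

The published bound becomes true, for every prior, once the units are chosen suitably.

\begin{proposition}\label{prop:norm}
Inequality \eqref{eq:printed} holds if, for all $j$,
\begin{equation}\label{eq:norm}
(\x_j^\top\bP\x_j)(\x_j^\top\I_x^{-1}\x_j)\le\beta/\lmax(\bP).
\end{equation}
\end{proposition}

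For a Gaussian prior, \eqref{eq:norm} reads $\x_j^\top\bP\x_j\le1$. Any instance can be made to satisfy \eqref{eq:norm} by the rescaling above with small $s$, which does not alter the selection problem. The additive bounds in Theorem~\ref{thm:A} and Proposition~\ref{prop:K} hold in all units.

\section{Conclusion}

Two short computations account for the guarantees for greedy selection of quadratic measurements. An orthogonal expansion of the score gives the Van Trees bound, and one derivative gives the marginal gains of the T-, D- and A-criteria. The argument removes the rank-one restriction from the multiplicative A-optimality bound, and replaces the additive bound by one that does not depend on units.

\section*{Supplementary Material}

We write $\Id$ for the identity matrix and use two textbook facts. First, $\mathbf{C}\mapsto\Tr(\mathbf{A}\mathbf{C})$ preserves the semidefinite order when $\mathbf{A}\succeq0$. Second, inversion reverses the order on positive definite matrices. Theorem~\ref{thm:A} needs only the first.

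\section*{Proof of Proposition \ref{prop:greedy}}

This is the argument of \citet{nwf}. Let $\cS_i$ be the greedy set after $i$ steps, and let $\delta_i=f(\cS_{i+1})-f(\cS_i)$. Add the at most $k$ elements of $\cS^\star\setminus\cS_i$ to $\cS_i$ one at a time. The first gains at most $\delta_i$. Each later one gains at most $\delta_i+\epsilon_f$, and at most $c\delta_i$ if $c<\infty$. (If $c=\infty$, the first claim is trivial.) By monotonicity,
\[
V-f(\cS_i)\le bk\delta_i
\]
both for $(V,b)=(f(\cS^\star),c)$ and for $(V,b)=(f(\cS^\star)-(k-1)\epsilon_f,1)$. Hence $V-f(\cS_{i+1})\le(1-\frac1{bk})(V-f(\cS_i))$. For $V\ge0$, iterating gives $f(\cS_g)\ge(1-e^{-1/b})V$. For $V<0$ this inequality is trivial. \qed

\section*{Proof of Theorem \ref{thm:main}}

Up to a constant, $\log q_\cS=\log p(\bt)-\frac12\sum_{i\in\cS}w_i^2$, where $w_i=(y_i-\frac12\bt^\top\X_i\bt-\z_i^\top\bt)/\sigma_i$. Differentiating with $\y_\cS$ fixed gives
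\[
\nabla_{\bt}\log q_\cS=1\cdot\nabla\log p(\bt)+\sum_{i\in\cS}w_i\cdot\frac{\X_i\bt+\z_i}{\sigma_i}.
\]
The scalars $1$ and $w_i$, $i\in\cS$, are orthonormal and independent of $\bt$. Their vector coefficients are square-integrable functions of $\bt$. So the second-moment matrix of the sum is the sum of those of the coefficients. The first coefficient contributes $\I_x$. Since $\X_i\bt+\z_i$ has covariance $\X_i\bP\X_i^\top$ and mean $\z_i$, the coefficient of $w_i$ contributes $\I_i$. \qed

\section*{Proof of Lemma \ref{lem:gain}}

By \eqref{eq:closed}, $f_j(\cS)=\int_0^1\frac{d}{dt}\phi(\F_\cS+t\I_j)\,dt$. Write $\G=\G_\cS(t)$. For $\phi^T$ the derivative is $\Tr\I_j$. For $\phi^D$ it is $\Tr(\I_j\G)$, because the gradient of $\log\det$ is the inverse. For $\phi^A$ it is $\Tr(\I_j\G^2)$, because $\frac{d}{dt}\G=-\G\I_j\G$. \qed

\section*{Proof of Theorem \ref{thm:TD}}

The integrand in \eqref{eq:gain} is nonnegative. For $r=0$ it does not depend on $\cS$. For $r=1$ it does not increase when $\cS$ is replaced by $\cT$, since $\F_\cS\preceq\F_\cT$ gives $\G_\cT(t)\preceq\G_\cS(t)$. \qed

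\section*{Proof of Theorem \ref{thm:E}}

We use the same estimate as \citet{hgvt}. Taking least eigenvalues in
\[
\F_\cS+\lmin(\I_j)\Id\preceq\F_{\cS\cup\{j\}}\preceq\F_\cS+\lmax(\I_j)\Id
\]
gives $0\le\lmin(\I_j)\le f^E_j(\cS)\le\lmax(\I_j)$. Apply the upper bound at $\cT$ and the lower bound at $\cS$. \qed

\section*{Proof of Theorem \ref{thm:A}}

For $0\le t\le1$ we have $\I_x\preceq\F_\cS+t\I_j\preceq\F_{[n]}$, so the eigenvalues of $\G_\cS(t)$ lie in $[\alpha,\beta]$. Thus
\[
\alpha^2\Id\preceq\G_\cS(t)^2\preceq\beta^2\Id,
\]
and \eqref{eq:gain} gives \eqref{eq:sandwich}. Applying the upper bound at $\cT$ and the lower bound at $\cS$ yields both constants. Finally, $\kappa^2\le\gamma_j$ because $\lmin(\sigma_j^2\bP)\le\lmax(\sigma_j^2\bP)$. \qed

\section*{Proof of Proposition \ref{prop:K}}

Let $\ell(g)=(\alpha+\beta)g-\alpha\beta$ be the chord of $g^2$ over $[\alpha,\beta]$. Put $K=(\alpha+\beta)^2/(4\alpha\beta)$ and $d=(\beta-\alpha)^2/4$. On $[\alpha,\beta]$,
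\[
g^2\le\ell(g)\le\min\{Kg^2,\ g^2+d\},
\]
because $Kg^2-\ell(g)=(\sqrt K\,g-\sqrt{\alpha\beta})^2$ and $g^2+d-\ell(g)=(g-\frac{\alpha+\beta}2)^2$. Being affine and increasing, $\ell$ preserves the semidefinite order. Hence, for each $t\in[0,1]$,
\[
\G_\cT^2\preceq\ell(\G_\cT)\preceq\ell(\G_\cS)\preceq K\G_\cS^2,
\]
and likewise $\G_\cT^2\preceq\G_\cS^2+d\,\Id$. Insert both inequalities into \eqref{eq:gain}. Since $\kappa\ge1$, we have $K=(\kappa+1)^2/(4\kappa)\le\kappa$. \qed

\section*{Proof of Proposition \ref{prop:norm}}

Write $\I_j=\ba\ba^\top$ with $\ba=\sigma_j^{-1}(\x_j^\top\bP\x_j)^{1/2}\x_j$, and let $u=\ba^\top\B_\cT\ba$. From $\B_\cT\preceq\I_x^{-1}$ and \eqref{eq:norm} we get $u\le\beta/\lmax(\sigma_j^2\bP)$.

Since $(\F_\cT+t\I_j)\B_\cT\ba=(1+tu)\ba$, we have $\G_\cT(t)\ba=\B_\cT\ba/(1+tu)$. Then \eqref{eq:gain} and $\B_\cT^2\preceq\beta\B_\cT$ give
\[
f^A_j(\cT)=\frac{\ba^\top\B_\cT^2\ba}{1+u}\le\frac{\beta u}{1+u}
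\le\frac{\beta^2}{\lmax(\sigma_j^2\bP)+\beta}
\le\frac{\beta^2}{\lmax(\sigma_j^2\bP+\I_x^{-1})}.
\]
By Theorem~\ref{thm:A}, $f^A_j(\cT)-f^A_j(\cS)\le(1-\kappa^{-2})f^A_j(\cT)$. The claim follows because $(1-\kappa^{-2})\beta^2=\alpha^2(\kappa^2-1)\le\alpha^2(\gamma_j-1)$. \qed

\end{document}
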